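# Minimax Option Pricing for Bounded Borel Payoffs: A Linear Rate and the Exact First-Order Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the game in which an Investor hedges an option for $n$ rounds against an adversary whose returns are at most $\zeta$ in size and have sum of squares at most $c$. For convex, Lipschitz, eventually linear payoffs, Abernethy, Bartlett, Frongillo and Wibisono showed that the value exceeds the Black-Scholes price by $O(\zeta^{1/4})$. We assume only that the payoff is a linear function plus a bounded Borel function, so it may be non-convex and discontinuous. For $n\zeta^2\ge c$, we prove that the value is within $O(\zeta(\sqrt c+1/\sqrt c))$ of the Black-Scholes price with early exercise. There is no logarithmic factor, and the constant depends only on the range of the bounded part. When $\zeta\to0$ and $n\zeta^2\to\kappa\in(c,\infty]$, we also find the exact coefficient of $\zeta$. It shows that the bound is optimal for this class as $\zeta\to0$, up to an absolute constant, for every $c$.

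## 1 Introduction

The seller of an option promises to pay $g(x)$, where $x$ is the price of some asset at a future date. Black and Scholes [4] priced this promise by constructing a trading strategy that replicates it when the asset follows geometric Brownian motion. A seller who distrusts that model can instead ask how much capital covers the payment on every price path in a large class.

DeMarzo, Kremer and Mansour [7] approached this question through regret minimization, for paths with bounded quadratic variation. Abernethy, Frongillo and Wibisono [2] recovered the Black-Scholes price as the limit of a game with constraints on conditional variances. Our starting point is the work of Abernethy, Bartlett, Frongillo and Wibisono [1], whose adversary has a total variance budget $c$ and a jump bound $\zeta$. They assume that $g$ is convex, $L$-Lipschitz, and linear beyond $K$. For $\zeta\le1/16$, they show that the Black-Scholes hedge needs at most

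$$(18c+8/\sqrt{2\pi})\,LK\,\zeta^{1/4}\tag{1}$$

in addition to the Black-Scholes price. They also prove an asymptotic lower bound, without a rate.

These assumptions exclude common contracts such as spreads and digital options. Lam and Liu [12] allow non-convex payoffs in a game with per-round constraints and no total budget, and obtain a volatility control problem in the limit. For continuous paths, the work of Frey [8] and Mykland [14] connects superhedging with optimal stopping and with bounds on accumulated variance. The natural limit for a general payoff is therefore an American price. The difficulty is to measure the effect of jumps when $g$ has no regularity.

We do this for every payoff that is a linear function plus a bounded Borel function.

- Theorem 1 is a two-sided bound, linear in $\zeta$, for every number of rounds. The budget in it is the part that can be spent, $\min\{c,n\zeta^2\}$.
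- Theorem 2 gives the exact first-order term when $\zeta\to0$ and $n\zeta^2\to\kappa>c$, including its dependence on $\kappa$.
- Corollary 1 shows that digital options attain the bound of Theorem 1 as $\zeta\to0$, up to an absolute constant.

The absence of a logarithm contrasts with the martingale central limit theorem, where bounded increments and indicator test functions force the rate $n^{-1/2}\log n$ [5].

We embed the adversary's play in geometric Brownian motion, a device used for discrete approximations of optimal stopping by Lamberton and Rogers [11] and by Bayraktar, Dolinsky and Guo [3]. The error then comes from the difference between two clocks, Brownian time and spent budget. The American price is Lipschitz in time away from expiry, however rough the payoff. Resynchronizing the clocks whenever the remaining budget halves makes the errors summable. The first-order term comes from the bias that skewed returns create in realized variance. This bias, with its factor $2/3$, is known from Fukasawa [9] and Li et al. [13].

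## 2 The Black-Scholes Price with Early Exercise

We say that $g:(0,\infty)\to\mathbb R$ has *width* $B$ if it is Borel and, for some $\gamma$, the values of $g(x)-\gamma x$ lie in an interval of length $B$. Adding an affine function to $g$ adds the same function to every price in this paper. In all proofs we therefore assume $0\le g\le B$.

Let $W$ be a Brownian motion with its usual filtration, and let $X_s=x\exp(W_s-s/2)$. Define

$$\mathcal A_tf(x)=\sup_{\nu\le t}\mathbb E f(X_\nu),\qquad A(x,t)=\mathcal A_tg(x),$$

where $\nu$ ranges over stopping times. For convex $g$, Jensen's inequality shows that $A(x,t)$ is the Black-Scholes price $U(x,t)=\mathbb Eg(X_t)$. Write $\dot A=\partial A/\partial t$ and

$$\bar g(x)=\inf_{t>0}A(x,t)\ge g(x),\qquad \mathcal C=\{(x,t):t>0,\ A(x,t)>\bar g(x)\}.$$

**Lemma 1.** *Let $0\le g\le B$ be Borel. The following hold for $x,t>0$.*

*(a) $A$ is continuous, $\mathcal A_sA(\cdot,t)=A(\cdot,s+t)$, and $(A(X_s,t-s))_{s<t}$ is a supermartingale.*

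*(b) $\mathcal C$ is open. On $\mathcal C$, the function $A$ is smooth and $\dot A=\frac12x^2A_{xx}$.*

*(c) $\dot A$ exists, is continuous, vanishes off $\mathcal C$, and satisfies $0\le\dot A\le B(3+\sqrt t)/t$.*

The proof is in Appendix A. Continuity of the value for Borel rewards is due to Lamberton [10]. De Angelis and Peskir [6] derive continuity of time derivatives from probabilistic regularity of the boundary, for smoother rewards.

Given $S,c>0$, start $X$ at $S$. Let $\tau_*\le c$ be the first time that $(X_s,c-s)\notin\mathcal C$. For $s<c$ put

$$Y_s=A(X_s,c-s),\qquad Z_s=\dot A(X_s,c-s),\qquad H_s=Z_{s\wedge\tau_*}=Z_s\mathbf 1\{s<\tau_*\},$$

$$\chi_s=\mathbf 1\{s<\tau_*\}\,(\dot A+x\,\partial_x\dot A)(X_s,c-s).$$

Both $A$ and $\dot A$ solve the equation in (b) on $\mathcal C$. By Itô's formula, $Y_{s\wedge\tau_*}$ and $H_s$ are bounded martingales on each compact subinterval of $[0,c)$, and

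$$dH_s=(\chi_s-H_s)\,dW_s.\tag{2}$$

In particular, $\chi\in L^2([0,T]\times\Omega)$ for every $T<c$.

## 3 The Minimax Hedging Game

Fix $\zeta\in(0,1)$. In each round the Investor holds an amount $\Delta$ of the asset, and then Nature chooses a return $r$. With $m$ rounds and budget $t$ remaining, the value for a payoff $f$ is given by $\mathcal V^0_tf=f$ and

$$\mathcal V^m_tf(x)=\inf_{\Delta\in\mathbb R}\ \sup_{|r|\le\min\{\zeta,\sqrt t\}}\Big\{-\Delta r+\mathcal V^{m-1}_{t-r^2}f(x+xr)\Big\}.\tag{3}$$

The minimax price of [1] is $V^{(n)}_\zeta(S,c)=\mathcal V^n_cg(S)$. We also write $\mathcal V_t=\sup_m\mathcal V^m_t$. These operators are monotone and commute with adding constants.

### 3.1 Main results

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $g$ has width $B$, then for all $S,c>0$, $n\ge1$ and $\zeta\in(0,1)$,*

$$\big|V^{(n)}_\zeta(S,c)-A(S,c_*)\big|\le CB\,\zeta\Big(\sqrt{c_*}+\frac1{\sqrt{c_*}}\Big),\qquad c_*=\min\{c,n\zeta^2\}.$$

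The payoffs of [1] have width $2LK$ and satisfy $A=U$. For them, at fixed $c\le n\zeta^2$, the theorem replaces $\zeta^{1/4}$ in (1) by $\zeta$ and bounds the error on both sides.

Let $\phi(z)=1/(1-|z|)\in[1,\infty]$. For $\kappa\in(c,\infty]$, let $\mathcal B_\kappa$ be the set of progressively measurable processes $\alpha$ with $|\alpha|\le1$ and $\int_0^{\tau_*}\phi(\alpha_s)\,ds\le\kappa$ almost surely.

**Theorem 2.** *Let $g$ have finite width and fix $S,c>0$. Then $\mathbb E\int_0^c|\chi_s|\,ds<\infty$. If $\zeta_n\to0$ and $n\zeta_n^2\to\kappa\in(c,\infty]$, then*

$$V^{(n)}_{\zeta_n}(S,c)=A(S,c)+\Lambda_\kappa\zeta_n+o(\zeta_n),\qquad \Lambda_\kappa=\frac23\sup_{\alpha\in\mathcal B_\kappa}\mathbb E\int_0^c\alpha_s\chi_s\,ds.$$

*Here $\Lambda_\infty=\frac23\mathbb E\int_0^c|\chi_s|\,ds$ and $(1-c/\kappa)\Lambda_\infty\le\Lambda_\kappa\le\Lambda_\infty$. Moreover, $\Lambda_\kappa>0$ if and only if $\dot A(S,c)>0$.*

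The control $\alpha$ is the skew of Nature's returns. A skewed return spends less variance on average, so it uses more rounds per unit of budget. The constraint defining $\mathcal B_\kappa$ counts those rounds.

**Corollary 1.** *For all $S,c>0$ there is a digital payoff $g(x)=\mathbf 1\{x\le K\}$ with $\Lambda_\infty\ge(\sqrt c+1/\sqrt c)/60$.*

### 3.2 Nature's strategies as samplings

A *sampling* with $m$ steps is a sequence of stopping times $0=\sigma_0\le\dots\le\sigma_m=\tau$ whose running return

$$y_s=X_s/X_{\sigma_{i-1}}-1,\qquad \sigma_{i-1}\le s<\sigma_i,$$

stays in $[-\zeta,\zeta]$. Its *cost* is $Q=\sum_i(X_{\sigma_i}/X_{\sigma_{i-1}}-1)^2$. Replacing each $\sigma_i$ by $\sigma_i\wedge\nu$, for a stopping time $\nu$, gives another sampling. The cost of the stopped sampling is at most that of its completed steps plus $\zeta^2$.

A sampling is *binary* if at each $\sigma_{i-1}$ it either terminates, or chooses $a_i,b_i\in(0,\zeta]$ and waits for $y$ to reach $-a_i$ or $b_i$. It is a *tree* if these decisions depend only on the earlier returns. A tree has finitely many possible return sequences.

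**Lemma 2.** *For bounded $f$, the value $\mathcal V^m_tf(x)$ is the supremum of $\mathbb Ef(X_\tau)$ over trees with $m$ steps and $Q\le t$. For bounded Borel $f$, the supremum may be taken over all samplings with these constraints. Moreover,*

$$\mathcal V^m_t\mathcal V^{m}_{t}f\le\mathcal V^{2m}_{2t}f,\qquad \mathcal V_{2t}f\le\mathcal V_{t+\zeta^2}\mathcal V_{t}f.\tag{4}$$

This is the usual superhedging duality; compare [12, Proposition 3.1]. Appendix B proves it without continuity of $f$.

## 4 Proof of Theorem 1

We first compare the two clocks.

**Lemma 3.** *Let $\zeta\le1/10$. Every sampling with $\tau\le u$, where $u>0$ is a constant, satisfies*

$$Q-\tau=\int_0^\tau2y_s(1+y_s)\,dW_s+\int_0^\tau(2y_s+y_s^2)\,ds.\tag{5}$$

*Consequently, $\mathbb E(|\tau-Q|-3\zeta u-z\zeta\sqrt u)^+\le25\zeta\sqrt u\,e^{-z}$ for $z\ge0$.*

*Proof.* Within a step, $dy=(1+y)\,dW$. Apply Itô's formula to $y^2$ and sum over the steps to get (5). The last integral is at most $3\zeta u$ in absolute value. The stochastic integral $M$ has quadratic variation at most $5\zeta^2u$, so $\mathbb E\exp(|M|/(\zeta\sqrt u))\le2e^{5/2}<25$. Now use $v^+\le e^v$. ∎

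In $n$ rounds Nature can spend at most $n\zeta^2$, so we may assume $c=c_*$. Both prices lie in $[0,B]$, so we may also assume that $\zeta(\sqrt c+1/\sqrt c)$ is below a small absolute constant. Set

$$\varepsilon=\zeta/\sqrt c,\qquad \Gamma=B(3+\sqrt c),\qquad J=\lceil\tfrac32\log_2(1/\varepsilon)\rceil.$$

By Lemma 1(c), $A(x,\cdot)$ is $(\Gamma/t)$-Lipschitz on $[t,\infty)$ whenever $0<t\le c$. For $0\le k\le J$ define

$$t_k=2^{-k}c,\quad m_k=\lfloor t_k/\zeta^2\rfloor,\quad d_k=2\zeta^2+6\zeta t_k+k\zeta\sqrt{2t_k},\quad e_k=\frac{200\,\Gamma\zeta e^{-k}}{\sqrt{t_k}}.$$

Phase $k$ will have budget $t_k$ and tolerate a clock error $d_k$. Since $\zeta^2/t_k\le2\sqrt\varepsilon$, our smallness assumption gives

$$d_k/t_k\le4\sqrt\varepsilon+6\zeta+2J\varepsilon^{1/4}\le\tfrac12.$$

By Lemma 3, every sampling with $\tau\le2t_k$ satisfies

$$\frac{4\Gamma}{t_k}\,\mathbb E\big(|\tau-Q|+2\zeta^2-d_k\big)^+\le e_k.\tag{6}$$

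Both $d_k$ and $e_k$ are bounded by geometric sequences. Indeed, $\zeta^2\le\zeta\sqrt{t_k}$, and both $k2^{-k/2}$ and $(\sqrt2/e)^k$ are $O(2^{-k/3})$. Also $t_J\le\zeta\sqrt c\,2^{-J/3}$. Hence there is an absolute constant $C_1$ such that, for $0\le j\le J$,

$$2t_J+\sum_{k=j+1}^Jd_k\le c\,\theta_j,\qquad e_J+\sum_{k=j+1}^Je_k\le\Gamma\theta_j,\qquad \theta_j:=C_1\zeta(1+c^{-1/2})2^{-j/3}.\tag{7}$$

### 4.1 Lower bound

**Lemma 4.** *For $0\le j\le J$, we have $\mathcal V^{m_j}_{t_j}g\ge A(\cdot,(t_j-c\theta_j)^+)-\Gamma\theta_j$.*

*Proof.* Fix $k$ and put $s=t_k-d_k\ge t_k/2$. Let $\sigma$ be the final time of the $m_k$-step sampling with $a_i=b_i=\zeta$. However this sampling is stopped, it costs at most $t_k$. On $\{\sigma<s\}$, its version stopped at $2t_k$ costs at least $t_k-\zeta^2$. Thus (6) gives

$$(4\Gamma/t_k)\,\mathbb E(s-\sigma)^+\le e_k.\tag{8}$$

Let $u\ge t_k/4$ and let $\nu\le s$ be a stopping time. On $\{\sigma<\nu\}$, Lemma 1 gives

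$$\mathbb E[A(X_\nu,u)\mid\mathcal F_\sigma]\le A(X_\sigma,u+s-\sigma)\le A(X_\sigma,u)+(4\Gamma/t_k)(s-\sigma).$$

So $\mathbb EA(X_\nu,u)\le\mathbb EA(X_{\nu\wedge\sigma},u)+e_k$. Apply Lemma 2 and take the supremum over $\nu$:

$$\mathcal V^{m_k}_{t_k}A(\cdot,u)\ge A(\cdot,u+t_k-d_k)-e_k.\tag{9}$$

For the last phase, take $k=J$ and $\nu\le t_J/4$. Then $\mathbb Eg(X_\nu)-\mathbb Eg(X_{\nu\wedge\sigma})\le B\,\mathbb P(\sigma<t_J/4)\le e_J$ by (8). Therefore $\mathcal V^{m_J}_{t_J}g\ge A(\cdot,t_J/4)-e_J$.

Put $u_J=t_J/4$ and $u_{k-1}=u_k+t_k-d_k$, so that $u_k\ge t_k/4$ for every $k$. Since $m_{k-1}\ge2m_k$, downward induction with (4) and (9) gives

$$\mathcal V^{m_j}_{t_j}g\ge A(\cdot,u_j)-e_J-\sum_{k>j}e_k,\qquad u_j=t_j-\tfrac34t_J-\sum_{k>j}d_k.$$

The lemma follows from (7). ∎

### 4.2 Upper bound

**Lemma 5.** *For $0\le j\le J$, we have $\mathcal V_{t_j}g\le A(\cdot,t_j+c\theta_j)+\Gamma\theta_j$.*

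*Proof.* Fix $k$, let $u\ge t_k$, and put $s=t_k+d_k$. Take a tree with final time $\sigma$ and cost at most $t_k+\zeta^2$. Stop it at $s+t_k/2\le2t_k$. The result has final time $\tau$ and cost $Q\le t_k+2\zeta^2$. We claim that

$$A(X_\sigma,u)\le A(X_\tau,u+s-\tau)+(2\Gamma/t_k)(\tau-s)^+.$$

If $\tau=\sigma$, this is the Lipschitz bound on $[t_k/2,\infty)$. Otherwise the last term equals $\Gamma\ge B$.

The first term on the right has expectation at most $A(x,u+s)$ by Lemma 1(a). Since $\tau-s\le\tau-Q+2\zeta^2-d_k$, the second has expectation at most $e_k$ by (6). Hence

$$\mathcal V_{t_k+\zeta^2}A(\cdot,u)\le A(\cdot,u+t_k+d_k)+e_k.\tag{10}$$

As $g\le A(\cdot,t_J)$, this gives $\mathcal V_{t_J}g\le A(\cdot,3t_J)+e_J$. Downward induction with (4) and (10) now gives

$$\mathcal V_{t_j}g\le A\Big(\cdot,\ t_j+2t_J+\sum_{k>j}d_k\Big)+e_J+\sum_{k>j}e_k,$$

and (7) completes the proof. ∎

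*Proof of Theorem 1.* Since $n\ge m_0$, we have $\mathcal V^{m_0}_cg\le\mathcal V^n_cg\le\mathcal V_cg$. We may assume $\theta_0\le1/2$. Lemmas 4 and 5 with $j=0$, together with the Lipschitz bound on $[c/2,\infty)$, give

$$|V^{(n)}_\zeta(S,c)-A(S,c)|\le3\Gamma\theta_0\le CB\zeta(\sqrt c+1/\sqrt c).\qquad∎$$

## 5 Proofs of Theorem 2 and Corollary 1

Write $\zeta=\zeta_n$ and $V=V^{(n)}_\zeta(S,c)$, and recall that $Y_0=A(S,c)$. Fix $j\ge1$ and set

$$\delta=t_j,\qquad T=c-\delta,\qquad T'=c-\delta/2.$$

For large $n$ we have $j\le J$, so Lemmas 4 and 5 control the last $\delta$ units of budget. The number $\eta_j=(cZ_0+\Gamma)\theta_j/\zeta$ does not depend on $n$ and tends to $0$ as $j\to\infty$. We let $n\to\infty$ first. Implicit constants may depend on every fixed quantity.

For a binary sampling, possibly stopped, define the *skew* by $\beta_s=(a_i-b_i)/\zeta$ during step $i$ and $\beta_s=0$ for $s\ge\tau$. For each step begun before $\tau$,

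$$\phi(\beta_{\sigma_{i-1}})\,a_ib_i\le\zeta^2,\quad\text{with equality if }\max\{a_i,b_i\}=\zeta.\tag{11}$$

**Lemma 6.** *For each $n$, take a stopped binary sampling with $\tau\le T'$ and $Q\le T+\zeta^2$, and a real number $h=O(\zeta)$.*

*(a) $\|\tau-Q\|_2=O(\zeta)$ and $\mathbb P(\tau=T')=O(\zeta^2)$.*

*(b) For a fixed bounded Borel $\psi$, summing over the steps begun before $\tau$,*

$$\Big\|\int_0^\tau\psi(\beta_s)\,ds-\sum_i\psi(\beta_{\sigma_{i-1}})\,a_ib_i\Big\|_2=O(\zeta).$$

*(c) $A(X_\tau,c-Q+h)=Y_\tau+Z_\tau(\tau-Q+h)+R$, where $\mathbb E|R|=o(\zeta)$.*

*(d) If $\mathbb EY_\tau\to Y_0$, then*

$$\mathbb E[Z_\tau(\tau-Q+h)]=hZ_0+\tfrac23\zeta\,\mathbb E\int_0^{T'}\beta_s\chi_s\,ds+o(\zeta).$$

The proof is in Appendix C.

### 5.1 Lower bound

Fix a finite $\kappa'\in(c,\kappa)$ and take $j$ large enough that $\kappa'+\delta<\kappa$. We show that every $\alpha\in\mathcal B_{\kappa'}$ satisfies

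$$\liminf_n\frac{V-Y_0}{\zeta}\ge\frac23\,\mathbb E\int_0^T\alpha_s\chi_s\,ds-\eta_j.\tag{12}$$

Set $\alpha=0$ at negative times and consider $(1-\rho)\rho^{-1}\int_{s-\rho}^s\alpha_u\,du$ for $\rho\in(0,1)$. This process lies in $\mathcal B_{\kappa'}$, because $\phi$ is convex and is smallest at $0$. It converges to $\alpha$ almost everywhere as $\rho\to0$. So we may assume that $|\alpha|\le1-\rho$ and that the paths of $\alpha$ are $(2/\rho)$-Lipschitz.

Nature uses the binary sampling with

$$\max\{a_i,b_i\}=\zeta,\qquad a_i-b_i=\zeta\alpha_{\sigma_{i-1}}.$$

It terminates when its cost exceeds $T-\zeta^2$, or after $n-m_j$ steps, and it is stopped at $\tau_*\wedge T'$. Then $Q\le T$ and $\mathbb EY_\tau=Y_0$. Concatenating trees gives $V\ge\mathcal V_T^{n-m_j}\mathcal V_\delta^{m_j}g(S)$. By Lemmas 2 and 4,

$$V\ge\mathbb EA(X_\tau,\delta-c\theta_j)-\Gamma\theta_j.\tag{13}$$

We check that Nature rarely runs out of rounds. Fix $\ell>0$. A step longer than $3\ell$ contains two consecutive intervals of the grid $\ell\mathbb Z$. On each of them, the Gaussian increment of $\log X$ is at most $3\zeta$ in size. A union bound over the grid shows that such a step occurs before $T'$ with probability $O(\zeta^2)$. If none occurs, then

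$$\sup_{s<\tau}|\beta_s-\alpha_s|\le6\ell/\rho,\qquad \int_0^\tau\phi(\beta_s)\,ds\le\kappa'+6c\ell/\rho^3.\tag{14}$$

Let $N$ be the number of steps begun. By (11) and Lemma 6(b), $\zeta^2N$ differs from the last integral by $O(\zeta)$ in $L^2$. Also $\zeta^2(n-m_j)\to\kappa-\delta>\kappa'$. For small $\ell$, Chebyshev's inequality therefore gives $\mathbb P(N=n-m_j)=O(\zeta^2)$.

With Lemma 6(a), this shows that one of the following holds outside an event of probability $O(\zeta^2)$.

- $Q>T-\zeta^2$. Then $A(X_\tau,\delta-c\theta_j)\ge A(X_\tau,c-Q-c\theta_j)-O(\zeta^2)$.
- $\tau=\tau_*$. Then $Z_\tau=0$ and $A(X_\tau,\delta-c\theta_j)\ge\bar g(X_\tau)=Y_\tau$.

Using Lemma 6(c) in the first case, we deduce from (13) that

$$V\ge Y_0+\mathbb E[Z_\tau(\tau-Q-c\theta_j)]-\Gamma\theta_j-o(\zeta).$$

The same two cases and Lemma 6(a) show that $\tau\to\tau_*\wedge T$ in probability. Since $\ell$ in (14) is arbitrary, dominated convergence gives $\mathbb E\int_0^{T'}\beta_s\chi_s\,ds\to\mathbb E\int_0^T\alpha_s\chi_s\,ds$. Now Lemma 6(d) proves (12).

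Apply (12) to $\alpha=(1-c/\kappa')\operatorname{sign}\chi$ and let $j\to\infty$. The left side is finite by Theorem 1, so $\mathbb E\int_0^c|\chi_s|\,ds<\infty$. We may then let $j\to\infty$ for any $\alpha$, which gives $\liminf(V-Y_0)/\zeta\ge\Lambda_{\kappa'}$.

Finally, $\kappa\mapsto\Lambda_\kappa$ is continuous on $(c,\infty]$. It is nondecreasing, and for finite $\kappa$ and $0<\lambda<1$ we have

$$\lambda\mathcal B_\kappa\subseteq\mathcal B_{c+\lambda(\kappa-c)},\qquad (1-c/\kappa)\mathcal B_\infty\subseteq\mathcal B_\kappa.\tag{15}$$

The first inclusion uses $\phi(\lambda z)\le\lambda\phi(z)+1-\lambda$, and both use $\tau_*\le c$. Letting $\kappa'\uparrow\kappa$ completes the lower bound.

### 5.2 Upper bound

Choose a tree with $n$ steps, cost at most $c$, and final time $\sigma$, such that $\mathbb Eg(X_\sigma)\ge V-\zeta^2$. Terminate it after the first step at which its cost reaches $T$, and stop the result at $T'$. This sampling has $\tau\le T'$ and $Q\le T+\zeta^2$, so Lemma 6 applies.

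Unless $\tau=T'$, either $Q\ge T$ or $\tau=\sigma$. In both cases the remainder of the tree costs at most $\delta$. Put $h=c\theta_j+\zeta^2$. Since $\delta\le c-Q+\zeta^2$, Lemma 5 gives

$$\mathbb E[g(X_\sigma)\mid\mathcal F_\tau]\le A(X_\tau,c-Q+h)+\Gamma\theta_j\quad\text{on }\{\tau<T'\}.\tag{16}$$

We first show that the sampling does not end too early. Use (16) on $\{\tau<\sigma\}$ and $g\le\bar g$ on $\{\tau=\sigma\}$. By Lemma 6(a) and (c),

$$V\le\mathbb EY_\tau-\mathbb E\big[(Y_\tau-\bar g(X_\tau))\mathbf 1\{\tau=\sigma\}\big]+o(1).$$

We have $V\to Y_0$ by Theorem 1, and $\mathbb EY_\tau\le Y_0$ by Lemma 1(a). Hence $\mathbb EY_\tau\to Y_0$, and the nonnegative subtracted term tends to $0$.

The function $s\mapsto Y_s-\bar g(X_s)$ is lower semicontinuous and positive on $[0,\tau_*)$. It therefore has a positive minimum on each compact subinterval. It follows that $\mathbb P(\tau=\sigma\le\tau_*-\ell)\to0$ for every $\ell>0$. Lemma 6(a) handles the case $Q\ge T$, and we obtain

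$$(\tau_*\wedge T-\tau)^+\to0\quad\text{and}\quad(\tau-T)^+\to0\quad\text{in probability}.\tag{17}$$

Pass to a subsequence along which $(V-Y_0)/\zeta$ tends to its limit superior and $\beta$ converges weakly in $L^2([0,c]\times\Omega)$ to some $\alpha$. This limit is progressively measurable, satisfies $|\alpha|\le1$, and vanishes after $T$ by (17). Taking expectations in (16) and using Lemma 6 gives

$$\limsup_n\frac{V-Y_0}{\zeta}\le\frac23\,\mathbb E\int_0^c\alpha_s\chi_s\,ds+\eta_j.\tag{18}$$

We claim that $\alpha\in\mathcal B_{\kappa+\delta}$. Only finite $\kappa$ needs an argument. For $\rho>0$ let $\psi(z)=1/(1+\rho-|z|)\le\phi(z)$. By (11), the sum in Lemma 6(b) is at most $n\zeta^2$. Together with (17), this gives

$$\mathbb E\Big(\int_0^{\tau_*\wedge T}\psi(\beta_s)\,ds-\kappa\Big)^+\to0.$$

On processes bounded by $1$, this functional of $\beta$ is convex and $L^2$-continuous, hence weakly lower semicontinuous. So it vanishes at $\alpha$. Letting $\rho\downarrow0$ gives $\int_0^{\tau_*\wedge T}\phi(\alpha_s)\,ds\le\kappa$ almost surely. The time after $T$ contributes at most $\delta$, which proves the claim.

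The right side of (18) is thus at most $\Lambda_{\kappa+\delta}+\eta_j$. Letting $j\to\infty$ proves the expansion.

### 5.3 Positivity and sharpness

The formula for $\Lambda_\infty$ is immediate, and the comparison with $\Lambda_\kappa$ follows from (15). If $Z_0=0$, the nonnegative martingale $H$ vanishes, and so does $\chi$ by (2). Conversely, if $\chi=0$ almost everywhere, then (2) gives $H_s=Z_0e^{-W_s-s/2}$. This is bounded only if $Z_0=0$. The proof of Theorem 2 is complete. ∎

*Proof of Corollary 1.* Let $K<S$ and $z_s=\log(X_s/K)$. For $x=Ke^z>K$, the price $A(x,t)$ is the probability of reaching $K$ by time $t$. So $\dot A$ is the first-passage density

$$\dot A(x,t)=\frac{z}{\sqrt{2\pi t^3}}\exp\Big(-\frac{(z-t/2)^2}{2t}\Big).$$

For $T<c$, equation (2) and $W_T=z_T-z_0+T/2$ give

$$\mathbb E\int_0^T\chi_s\,ds=TZ_0+\mathbb E[H_TW_T]=(\tfrac32T-z_0)Z_0+\mathbb E[H_Tz_T].$$

For every $\ell>0$, we have $0\le\mathbb E[H_Tz_T]\le\ell Z_0+\sup_{z\ge\ell}z\dot A(Ke^z,c-T)$. Hence $\mathbb E[H_Tz_T]\to0$ as $T\uparrow c$, and

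$$\Lambda_\infty\ge\tfrac23\,|\tfrac32c-z_0|\,Z_0.$$

If $c\ge1$, take $z_0=c/2$ to get $\Lambda_\infty\ge\sqrt c/(3\sqrt{2\pi})$. If $c<1$, take $z_0=\frac32c+\sqrt c$ to get $\Lambda_\infty\ge\frac23e^{-2}/\sqrt{2\pi c}$. In each case the bound is at least $(\sqrt c+1/\sqrt c)/60$. ∎

## 6 Conclusion

For Borel payoffs that are bounded up to a linear term, a linear rate in the jump size requires neither convexity nor continuity. When $n\zeta^2\to\kappa>c$, the first-order premium is what Nature gains by skewing its returns within the available rounds.

Our upper bounds concern the value of the game, and hence the hedge that minimizes in (3). We do not claim them for the delta hedge $\Delta=xA_x$, which is the strategy analyzed in [1]. We leave open whether a comparably simple strategy attains them, and what the first-order term is when $\kappa\le c$.

## A Proof of Lemma 1

We use the following classical facts for bounded continuous $f$; see [15, Chapters I and III]. The function $\mathcal A_tf(x)$ is jointly continuous, $\mathcal A_{t-s}f(X_s)$ is a supermartingale, and $\mathcal A_s\mathcal A_tf=\mathcal A_{s+t}f$. Where $\mathcal A_tf>f$, the function is smooth and solves the equation in (b). Finally, for $s\le t$,

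$$\mathcal A_tf(x)=\sup_\nu\mathbb E\big[f(X_\nu)\mathbf 1\{\nu<s\}+\mathcal A_{t-s}f(X_s)\mathbf 1\{\nu\ge s\}\big].\tag{19}$$

**Continuous payoffs.** Suppose first that $g$ is continuous. Put $D_h(x,t)=A(x,t+h)-A(x,t)\ge0$ for $h>0$. By (19), $D_h(x,t)\le\mathbb ED_h(X_s,t-s)$, so $D_h(X_s,t-s)$ is a submartingale.

For $s\in[t/2,t]$, the density of $\log(X_s/x)$ is at most

$$q(v)=(\pi t)^{-1/2}\exp\big(-\operatorname{dist}(v,[-t/2,-t/4])^2/(2t)\big),$$

and $\int q=\sqrt2+\sqrt t/(4\sqrt\pi)$. Moreover,

$$\int_0^{t/2}D_h(\cdot,u)\,du=\int_{t/2}^{t/2+h}A(\cdot,u)\,du-\int_0^hA(\cdot,u)\,du\le hB.$$

Averaging the submartingale inequality over $s\in[t/2,t]$ gives

$$D_h(x,t)\le\frac2t\int q(v)\int_0^{t/2}D_h(xe^v,u)\,du\,dv\le\frac{hB(3+\sqrt t)}t.\tag{20}$$

**Borel payoffs.** For integers $l\ge1$ and $i$, let $M_i=\sup\{g(x):|\log x-i/l|\le1/l\}$. Let $g_l$ interpolate the values $g_l(e^{i/l})=M_i$ linearly in $\log x$. Then $g\le g_l\le B$. For each $i$ there is a point $x_i$ such that, whenever $\log x\in[i/l,(i+1)/l]$,

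$$g(x_i)\ge g_l(x)-1/l,\qquad|\log(x_i/x)|\le2/l.$$

Fix $0<h<t$. After any stopping time $\nu\le t-h$, wait at most $h$ for $X$ to hit the point $x_i$ assigned to $X_\nu$. The probability of failure tends to zero uniformly as $l\to\infty$. Hence

$$\mathcal A_{t-h}g_l-o(1)\le\mathcal A_tg\le\mathcal A_tg_l,$$

uniformly in $x$ and $t$. Apply (20) to $g_l$, then let $l\to\infty$ and $h\to0$. This shows that $\mathcal A_tg_l\to\mathcal A_tg$ uniformly on $\{t\ge t_0\}$ for each $t_0>0$. Part (a), the bound (20), and the submartingale property of $D_h$ for $s<t$ all pass to the limit.

**Part (b).** If $(x,t)\in\mathcal C$, then $A(x,t)>A(x,u)$ for some $u\in(0,t)$, and this inequality persists nearby. Apply the classical facts to the continuous payoff $A(\cdot,u)$.

**Part (c).** By (b) and (20), only points $(x_0,t_0)\notin\mathcal C$ remain. At such a point, $A(x_0,\cdot)$ is constant on $(0,t_0]$.

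Take $(x,t)$ near $(x_0,t_0)$ and $h$ small. Start $X$ at $x$, and let $\nu$ be its first visit to $x_0$ after time $|t-t_0|+h$. If $\nu\le t_0/2$, then $D_h(X_\nu,t-\nu)=0$. Optional stopping at $\nu\wedge(t_0/2)$ and (20) give

$$D_h(x,t)/h\le C(B,t_0)\,\mathbb P(\nu>t_0/2).$$

Brownian motion with drift crosses its starting level at arbitrarily small positive times. So the right side tends to zero as $(x,t,h)\to(x_0,t_0,0)$. Thus $\dot A(x_0,t_0)$ exists and equals zero, and $\dot A$ is continuous there. ∎

## B Proof of Lemma 2

Let $F$ be bounded on $[-r_0,r_0]$, with $r_0>0$. Let $v$ be the supremum of $F(0)$ and of all averages $(bF(-a)+aF(b))/(a+b)$ with $0<a,b\le r_0$. Then

$$\frac{F(b)-v}{b}\le\frac{v-F(-a)}{a}\quad\text{for all such }a,b.$$

Any $\Delta$ separating the two sides satisfies $F(r)-\Delta r\le v$ for all $r$. Averaging shows that no $\Delta$ does better. Thus $\inf_\Delta\sup_r\{F(r)-\Delta r\}=v$.

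By induction, $\mathcal V^m_tf$ is the supremum of the expected payoff over admissible martingales whose conditional returns are zero or take two values. Zero steps can be deleted. The law of $y$ on leaving $(-a,b)$ is the centered law on $\{-a,b\}$, so these martingales are the trees. Only finite sums occur, and no measurability of $f$ is needed.

The returns of any sampling are martingale differences bounded by $\zeta$. For Borel $f$, every martingale law that respects the constraints has expected payoff at most $\mathcal V^m_tf(x)$. To see this, condition on the first return $r$, subtract the centered variable $\Delta r$, and use induction on $m$.

Concatenating trees gives the first inequality in (4). Cutting a tree after the first step at which its cost reaches $t$ gives the second. ∎

## C Proof of Lemma 6

**(a)** The $L^2$ bound follows from (5) and the Itô isometry. If $\tau=T'$, then $\tau-Q\ge\delta/2-\zeta^2$. Chebyshev's inequality gives the probability bound.

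**(b)** During step $i$, apply Itô's formula to $q(y)=(y+a_i)(b_i-y)$:

$$\int_{\text{step}}(1+y)^2\,ds=a_ib_i-q(y_{\rm end})+\int_{\text{step}}q'(y)(1+y)\,dW.$$

Here $|q'|\le2\zeta$. Also $q(y_{\rm end})=0$, except possibly in the last step, where it is at most $\zeta^2$. Multiply by $\psi(\beta_{\sigma_{i-1}})$ and sum. The claim follows from the Itô isometry and $(1+y)^2=1+O(\zeta)$.

**(c)** We have $|R|\le|\tau-Q+h|\,\omega$, where $\omega$ is the oscillation of $\dot A(X_\tau,\cdot)$ between $c-\tau$ and $c-Q+h$. For large $n$ both times are at least $\delta/2$, so $\omega$ is bounded. It tends to zero in probability, by (a), the tightness of $\log X_\tau$, and the continuity of $\dot A$. Apply the Cauchy–Schwarz inequality.

**(d)** We first replace $Z_\tau$ by $H_\tau$. For fixed $u>0$, Lemma 1(a) gives $\mathbb EA(X_\tau,c+u-\tau)\le A(S,c+u)$. Since $\mathbb EY_\tau\to Y_0$, in the notation of Appendix A we get

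$$\limsup_n\mathbb E\,D_u(X_\tau,c-\tau)/u\le D_u(S,c)/u.$$

By Lemma 1(c) and bounded convergence, $\mathbb E\sup_{s\le T'}|D_u(X_s,c-s)/u-Z_s|\to0$ as $u\downarrow0$. Hence $\limsup_n\mathbb EZ_\tau\le Z_0=\mathbb EH_\tau$. The difference $Z_\tau-H_\tau$ is nonnegative and bounded, so it tends to zero in $L^2$. By (a),

$$\mathbb E[Z_\tau(\tau-Q+h)]=hZ_0+\mathbb E[H_\tau(\tau-Q)]+o(\zeta).$$

By (5), $\tau-Q$ differs from $-2\int_0^\tau y_s\,(dW_s+ds)$ by $O(\zeta^2)$ in $L^2$. Using (2) and the martingale property of $H$,

$$\mathbb E[H_\tau(\tau-Q)]=-2\,\mathbb E\int_0^\tau y_s\chi_s\,ds+O(\zeta^2).\tag{21}$$

It remains to average $y$ within the steps. During step $i$, apply Itô's formula to $p(y)=y(y+a_i)(y-b_i)$. This cubic vanishes at the start of each step and at the end of each completed step. Moreover,

$$p=O(\zeta^3),\qquad p'=O(\zeta^2),\qquad \tfrac12p''(y_s)=3y_s+\zeta\beta_s.$$

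Summing over the steps shows that, for every $t\le T'$,

$$\Big\|\int_0^{t\wedge\tau}(3y_s+\zeta\beta_s)\,ds\Big\|_2=O(\zeta^2).$$

The process $\mathbf 1\{s<\tau\}(3y_s/\zeta+\beta_s)$ is bounded by $4$, and its integral over each fixed time interval tends to zero in $L^2$. Indicators of products of intervals and events span a dense subspace of $L^2([0,T']\times\Omega)$, so this process tends weakly to zero. Testing it against $\chi$ gives

$$\mathbb E\int_0^\tau y_s\chi_s\,ds=-\frac\zeta3\,\mathbb E\int_0^{T'}\beta_s\chi_s\,ds+o(\zeta).$$

Substituting in (21) proves (d). ∎
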